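# When Does the Marginal Kernel Iteration Converge in Partially Linear Single-Index Models for Longitudinal Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient kernel estimators for longitudinal partially linear single-index models are defined by repeating a marginal kernel update until it converges. We ask whether it does, and what the procedure returns when it does not. We assume bounded cluster sizes, well-conditioned working covariances $V$ and regular index densities. In large samples the update converges for every such design if the largest eigenvalue of $\{\operatorname{diag}(V^{-1})\}^{-1}V^{-1}$ is below 2. It diverges for some smooth design if that eigenvalue is above 2. For three visits the criterion reduces to Bell's inequalities. A Matérn correlation meets it for every visit schedule if and only if its smoothness is at most $1/2$.

Divergence need not be visible. For given working covariances, a bandwidth of order $n^{-1/5}$ and nondegeneracy conditions, local minimization of the profile criterion uses the regression parameters to cancel the unstable modes. The fitted link keeps its usual rate, but the parameter estimates acquire an explicit bias of order $n^{-2/5}$. This occurs even with Gaussian errors and the true covariance. A damped update has the same fixed point and converges without the eigenvalue condition.

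**Keywords:** generalized estimating equation; Jacobi iteration; longitudinal data; marginal kernel regression; profile estimation; working covariance.

## 1 Introduction

Measurements taken on one subject are usually correlated, and since Liang & Zeger (1986) it has been standard to exploit this through a working covariance matrix. A flexible mean model for such data is the partially linear single-index model

$$
Y_{ij}=X_{ij}^T\beta_0+\phi_0(Z_{ij}^T\theta_0)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i, \tag{1}
$$

where $\beta_0\in\mathbb R^p$, the unit vector $\theta_0\in\mathbb R^q$ and the link $\phi_0$ are unknown.

Lin & Carroll (2000) found that conventional kernel estimating equations gain nothing from the correlation. Wang (2003) recovered a gain with marginal kernel regression, which corrects each response by the current residuals at the subject's other visits, smooths, and repeats. Wang, Carroll & Lin (2005) used it to obtain efficient estimators in partially linear models. For model (1), Chen et al. (2015) combined a working independence smoother with estimating equations. Cai & Wang (2016) replaced that smoother by Wang's in order to reach the information bound. Their efficiency argument differentiates the equation that the link estimate satisfies at convergence.

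That argument describes a fixed point and leaves open whether the algorithm finds it. Lin et al. (2004) expressed the fixed point in closed form. Other smoothers avoid this recursion; see Chen, Fan & Jin (2008) and Cheng, Honda & Li (2016). Convergence theory exists for additive backfitting (Buja, Hastie & Tibshirani, 1989; Mammen, Linton & Nielsen, 1999), and Linton & Mammen (2005) noted that successive approximation can fail for other statistical integral equations. We know of no sharp criterion for marginal kernel regression, and no description of the parameter estimates when it is unstable.

This paper supplies both. We determine the limiting spectrum of the sample iteration and identify the working covariances that are stable for all designs. These include AR(1), exchangeable and AR(1)-plus-noise correlations with positive parameters, which may explain why the issue has attracted little attention. They exclude, for some three-visit schedule, every stationary correlation with $1-\rho(t)=o(t)$ at the origin.

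Our main result concerns the unstable case. Let $k$ be the number of unstable modes and $d=p+q-1$ the number of free parameters. Under rank conditions, the procedure explodes when $k>d$. When $1\le k\le d$, it settles near an estimate that is in general not root-$n$ consistent, and the fitted link shows no sign of instability.

Several ingredients are classical. The matrix condition in our criterion is the convergence condition for Jacobi's method, and damping is its usual remedy (Young, 1971). The same condition arises for knockoffs in Liu & Rigollet (2019). The sign pattern used in Theorem 3(b) is that of inverse Green matrices; see Eisenbaum & Kaspi (2006). Comparing explosive roots with free variables recalls Blanchard & Kahn (1980). Wrong limits and damping have been studied for a different algorithm, in dynamic games, by Pesendorfer & Schmidt-Dengler (2010) and Kasahara & Shimotsu (2012).

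Section 2 states the procedure and Section 3 develops its theory. Section 4 gives examples with a correctly specified covariance, and Section 5 concludes. The assumptions and remaining proofs are in Appendices A–E.

## 2 Methodology

Let $V_i$ be the working covariance of subject $i$, and put

$$
P_i=V_i^{-1},\qquad D_i=\operatorname{diag}(P_i),\qquad B_i=I-D_i^{-1}P_i .
$$

Stack the $N=\sum_i m_i$ observations, and let $P,D,B$ be the corresponding block diagonal matrices. For $\Theta=(\beta,\theta)$ write $R=Y-X\beta$. Let $S=S_\theta$ be the $N\times N$ local linear smoother matrix at the points $Z_{ij}^T\theta$, with kernel $K$, bandwidth $h$ and case weights $(D_i)_{jj}$. Let $S^0$ be the same matrix with unit case weights. The procedure is as follows.

1. Start from the working independence fit $g_0(\Theta)=S^0R$.

2. Update the fitted link values by
$$
g_{r+1}(\Theta)=S\{(I-B)R+Bg_r(\Theta)\}. \tag{2}
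$$

3. After $r$ updates, let $\hat\Theta_r$ minimize
$$
\Psi_r(\Theta)=n^{-1}\{R-g_r(\Theta)\}^TP\{R-g_r(\Theta)\}. \tag{3}
$$

Equation (2) is equation (4) of Cai & Wang (2016) in matrix form, and their equation (5) is the first-order condition for (3). Put $M=SB$. When $I-M$ is invertible, (2) has the unique fixed point $LR$, and

$$
L=(I-M)^{-1}S(I-B),\qquad g_r=LR+M^r(S^0-L)R. \tag{4}
$$

Write $\Psi_\infty$ for (3) with $LR$ in place of $g_r$. The existing efficiency theory concerns $\Psi_\infty$.

We use local coordinates for the parameters. Let the columns of $\Gamma$ be an orthonormal basis of $\theta_0^\perp$, and set

$$
\theta=\frac{\theta_0+\Gamma\alpha}{|\theta_0+\Gamma\alpha|},\qquad \Delta=(\beta-\beta_0,\alpha)\in\mathbb R^d .
$$

The minimization in Step 3 is over $\mathcal N_n=\{|\Delta|\le h^{3/2}\}$, and $\hat\Delta_r$ denotes the coordinates of $\hat\Theta_r$. Under Assumption 3 this set eventually contains every root-$n$ neighbourhood of the truth.

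**Remark 1** As in Cai & Wang (2016), the current link estimate is a function of $\Theta$, so Step 3 differentiates through all earlier updates. The same $\hat\Theta_r$ results from profiling with an inner loop capped at $r$ updates. The localization serves to select a consistent root. For $q=1$, (3) is a convex quadratic, so an interior minimizer is global.

## 3 Theoretical properties

Inside expectations we drop the subject index. Write $U_j=Z_j^T\theta_0$ and $g(U)=(g(U_1),\dots,g(U_m))^T$. For $x\in\mathbb R^N$ let $\|x\|^2=n^{-1}x^Tx$.

### 3.1 Theory for the link function iterates

Define the densities $Q_0$ and $Q_1$ by

$$
\int gQ_0=E\sum_jg(U_j),\qquad \int gQ_1=E\sum_jP_{jj}\,g(U_j).
$$

Let $\mathcal G=L^2(Q_1)$, with inner product $(f,g)=\int fgQ_1$. Define the operator $T$ on $\mathcal G$ by

$$
(f,Tg)=E\{f(U)^T(D-P)g(U)\}. \tag{5}
$$

The diagonal of $D-P$ vanishes, so Assumptions 1 and 2 give $T$ a bounded integral kernel. Thus $T$ is compact and self-adjoint. Its spectrum lies below 1, because $(g,(I-T)g)=E\{g(U)^TPg(U)\}$. Let $\lambda_{\min}$ be the smallest point of the spectrum. The next result is proved in Appendix B.

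**THEOREM 1** *Under Assumptions 1–3, the spectral radius of $M$ converges to $\|T\|$ in probability, uniformly over $\mathcal N_n$. With probability tending to one, for all $\Theta\in\mathcal N_n$, the matrix $I-M$ is invertible and the following hold.*

*(a) If $\lambda_{\min}>-1$, then (2) converges geometrically to $LR$ from every starting vector.*

*(b) If $\lambda_{\min}<-1$, then (2) diverges geometrically from every starting vector outside a proper affine subspace.*

**Remark 2** The theorem remains true for estimates satisfying $\max_i\|\hat V_i-V_i\|\to0$ in probability. They change $M$ by $o_p(1)$ in operator norm, which does not affect the resolvent approximation (12) below.

### 3.2 Theory for the working covariance

For a positive definite $m\times m$ matrix $V$, with $P=V^{-1}$ and $D=\operatorname{diag}(P)$, let

$$
\Lambda(V)=\max_{x\ne0}\frac{x^TPx}{x^TDx}.
$$

This is the largest eigenvalue of $D^{-1}P$, whose eigenvalues are positive and sum to $m$. It is unchanged when coordinates are rescaled or their signs are reversed. In particular, the working variance function is irrelevant.

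**THEOREM 2** *Consider designs satisfying Assumptions 1 and 2.*

*(a) If $\Lambda(V_i)<2$ almost surely, then $\lambda_{\min}>-1$.*

*(b) If $V_i=V$ is fixed, the infimum of $\lambda_{\min}$ over designs is $1-\Lambda(V)$. It is approached by independent $U_1,\dots,U_m$ with smooth positive densities. Hence $\lambda_{\min}<-1$ for some design if and only if $\Lambda(V)>2$.*

The proof is in Appendix C. In the least stable designs, different visits occupy nearly disjoint ranges of the index. This happens when the index is driven by time or by an escalating dose.

For two visits, $\Lambda=1+|\rho_{12}|<2$. For three visits, let $V$ be the correlation matrix with off-diagonal entries $x,y,z$, and put $\mathsf A=(\det V)(2D-P)$. This is the adjugate of $V$ with its off-diagonal signs reversed. Its proper principal minors are therefore positive, and

$$
\begin{aligned}
\det\mathsf A&=(\det V)^2+4(x-yz)(y-xz)(z-xy)\\
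&=(1-x^2-y^2-z^2)^2+8xyz-4(x^2y^2+x^2z^2+y^2z^2)\\
&=(1+x+y+z)(1+x-y-z)(1-x+y-z)(1-x-y+z).
\end{aligned} \tag{6}
$$

Any two of the four factors have a positive sum, so at most one is nonpositive. This proves part (a) of the next theorem. The other parts are proved in Appendix C.

**THEOREM 3** *Let $V$ be a positive definite correlation matrix.*

*(a) For three visits, $\Lambda(V)<2$ if and only if all four factors in (6) are positive, and $\Lambda(V)>2$ if and only if one is negative.*

*(b) Let the visit times be distinct, and let the correlation at lag $t\ne0$ be $\int e^{-x|t|}\mu(dx)$, where $\mu$ is a measure on $[0,\infty)$ of mass at most one. Then $\Lambda(V)<2$ for every number and placement of visits.*

*(c) If a strictly positive definite correlation function satisfies $1-\rho(t)=o(t)$ as $t\downarrow0$, then $\Lambda(V)>2$ for some three equally spaced visits.*

*(d) The one-dependent structure with lag-one correlation $|\rho|<1/2$ has $\Lambda(V)<2$ for every cluster size if $|\rho|\le3/10$. Otherwise $\Lambda(V)>2$ for all large cluster sizes.*

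*In particular, $\Lambda(V)<2$ for every schedule holds for the Matérn correlation exactly when its smoothness satisfies $\nu\le1/2$. It holds for $\exp(-|t|^a)$, $0<a\le2$, exactly when $a\le1$.*

Nonnegativity of the factors in (6) is the three-variable system of inequalities associated with Bell (1964). It characterizes the correlation matrices of three symmetric $\pm1$ variables.

### 3.3 Theory for the parameter iterates

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $T$ below $-1$, counted with multiplicity. Let $v_1,\dots,v_k$ be corresponding orthonormal eigenfunctions.

Let $W$ be the $m\times d$ matrix with rows $(X_j^T,\phi_0'(U_j)Z_j^T\Gamma)$. Let $\tilde W$ be its columnwise residual after projection on the vectors $g(U)$ in the inner product $E(\xi^TP\zeta)$. Put $\Omega=E(\tilde W^TP\tilde W)$, which is the efficient information when $V_i$ is the true conditional covariance.

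With $c_2=\int x^2K(x)\,dx$ and $\kappa=c_2\phi_0''/2$, define

$$
\omega_l=\Big(\frac{Q_1v_l}{Q_0}\Big)(U)-\frac{Pv_l(U)}{1-\lambda_l},\qquad
A=E(\omega^TW),\qquad
b_l=\frac{\lambda_l}{\lambda_l-1}(v_l,\kappa), \tag{7}
$$

where $\omega=(\omega_1,\dots,\omega_k)$. Thus $A$ is $k\times d$ and $b\in\mathbb R^k$. Our main result is proved in Appendix D.

**THEOREM 4** *Suppose Assumptions 1–4 hold, $h\asymp n^{-1/5}$, and $-1$ is not an eigenvalue of $T$. Let $r_n=C_0\log n$ with $C_0$ sufficiently large.*

*(a) If $k=0$, then $\sup_{r\ge r_n}|\hat\Delta_r|=o_p(h^2)$. With probability tending to one, every limit point of $\hat\Theta_r$ as $r\to\infty$ minimizes $\Psi_\infty$ over $\mathcal N_n$.*

*(b) If $1\le k\le d$ and $A$ has rank $k$, then*

$$
\sup_{r\ge r_n}|\hat\Delta_r-h^2\Delta_*|=o_p(h^2),\qquad
\Delta_*=\Omega^{-1}A^T(A\Omega^{-1}A^T)^{-1}b,
$$

*while*

$$
\sup_{r\ge r_n}\|g_r(\hat\Theta_r)-\phi_0(U)\|=O_p(h^2).
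$$

*If also $q=1$, then with probability tending to one both $\hat\Theta_r$ and $g_r(\hat\Theta_r)$ converge as $r\to\infty$.*

*(c) If $k>d$ and the matrix $[A,\ b]$ has rank $d+1$, then with probability tending to one $\inf_{\Theta\in\mathcal N_n}\|g_r(\Theta)\|\to\infty$ geometrically.*

In case (b), $\Delta_*\ne0$ whenever $b\ne0$. The parameter error is then of exact order $n^{-2/5}$.

The reason is that the exploding term in (4) acts as a growing penalty in (3). It forces the working independence fit and the fixed-point fit to agree along $v_1,\dots,v_k$. The two fits have different smoothing biases, and the parameters absorb the difference.

Undersmoothing removes this bias, but the constraints still determine the estimator.

**THEOREM 5** *Suppose Assumptions 1–4 hold with $h\asymp n^{-\gamma}$, $1/4<\gamma<1/3$. Let $q=1$ and $k=p\ge1$, let $A$ be invertible, and suppose $-1$ is not an eigenvalue of $T$. With probability tending to one, $\hat\beta_r$ has a limit $\beta^\dagger$ as $r\to\infty$, and*

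$$
n^{1/2}(\beta^\dagger-\beta_0)\xrightarrow{D}N\{0,\ A^{-1}E(\omega^Tee^T\omega)A^{-T}\}.
$$

### 3.4 Theory for a damped update

Let $\bar m\ge2$ bound the cluster sizes, and fix $0<\tau\le2/\bar m$. Replace (2) by

$$
g_{r+1}=(1-\tau)g_r+\tau S\{(I-B)R+Bg_r\}. \tag{8}
$$

The fixed point is unchanged. Since $\Lambda(V_i)<\bar m$, (5) and compactness give $\lambda_{\min}>1-\bar m$. The spectrum of $(1-\tau)I+\tau T$ is therefore a compact subset of $(-1,1)$.

By (12) and Cauchy's formula, the $r$th power of $(1-\tau)I+\tau M$ has norm at most $C\varrho^r$ for some $\varrho<1$. This holds uniformly over $\mathcal N_n$ with probability tending to one. It is the only property of the recursion used in proving Theorems 1(a) and 4(a), which gives the following result.

**THEOREM 6** *Under Assumptions 1–3, the damped update (8) satisfies the conclusion of Theorem 1(a), whatever the spectrum of $T$. If Assumption 4 also holds and $h\asymp n^{-1/5}$, it satisfies the conclusions of Theorem 4(a).*

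## 4 Examples

The failures above do not require misspecification. The following result is proved in Appendix E.

**THEOREM 7** *Let $V$ be positive definite with nonnegative entries. Suppose $D^{-1}P$ has $k\ge1$ eigenvalues above 2 and none equal to 2. There are models satisfying Assumptions 1–4, with $q=1$, smooth positive index densities, a smooth link, errors $e_i\sim N(0,V)$ and $V_i=V$, in which:*

*(a) $p=k$ and Theorem 4(b) applies with $\Delta_*\neq0$;*

*(b) $p=k$ and the variance in Theorem 5 is arbitrarily large, while the efficiency bound satisfies $\Omega^{-1}\le I/\operatorname{tr}P$;*

*(c) $p$ is any number below $k$ and Theorem 4(c) applies.*

For instance, take three visits with lag-one correlation $0.8$ and lag-two correlation $0.5$. One factor in (6) equals $-0.1$, and the eigenvalues of $B_i$ are approximately $0.91$, $0.39$ and $-1.30$. Hence there is a model with one linear covariate and this true covariance in which the whole procedure converges, yet the error of its slope estimate is of order $n^{-2/5}$.

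Random slopes provide another unstable covariance. Take visits at $-1,0,1$, a nondegenerate random intercept and slope, and independent measurement error of variance $\sigma^2$. As $\sigma\to0$, $\sigma^2P$ tends to the projection on $(1,-2,1)^T$, so $\Lambda(V)\to3$.

## 5 Concluding remarks

Stability of marginal kernel regression for all designs is governed by $\Lambda(V)$, which can be computed before any smoothing. When it exceeds 2, apparent convergence of the procedure does not show that the efficient estimator has been found. One should then use (8) or solve the linear system for $LR$ directly.

Our results leave out the boundary case of an eigenvalue equal to $-1$ and the rank-deficient cases of Theorem 4. Theorems 4 and 5 treat the working covariances as given. For $q>1$, Theorem 4(b) places all late iterates within $o_p(h^2)$ of one point, but does not show that they have a single limit.

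## A Assumptions

**ASSUMPTION 1** The subjects $(m_i,X_i,Z_i,V_i,e_i)$ are independent and identically distributed, with $1\le m_i\le\bar m$. The covariates are bounded, and the eigenvalues of $V_i$ lie in a fixed compact subset of $(0,\infty)$. Given the design $(m_i,X_i,Z_i,V_i)$, the errors have mean zero, and their moments of each order are bounded by a constant.

**ASSUMPTION 2** The index $U_{ij}$ takes values in a compact interval, on which $Q_0$ and $Q_1$ exist and are continuous and positive. For $j\ne j'$, the law of $(U_{ij},U_{ij'})$, restricted to subjects having both visits, has a bounded density.

**ASSUMPTION 3** The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The link is twice continuously differentiable on $\mathbb R$, and $h\asymp n^{-\gamma}$ for some $0<\gamma<1/3$.

**ASSUMPTION 4** The matrix $\Omega$ is positive definite.

## B Proof of Theorem 1 on the link function iterates

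Put $\langle x,y\rangle=n^{-1}x^Ty$, $\langle x,y\rangle_D=\langle x,Dy\rangle$ and $\langle x,y\rangle_P=\langle x,Py\rangle$. The three norms are uniformly equivalent. A star denotes the adjoint for $\langle\cdot,\cdot\rangle_D$, so $B^*=B$. The Frobenius norm is $\|\cdot\|_F$.

For vectors or operators, $x\simeq y$ means that $\|x-y\|\to0$ in probability, uniformly over $\mathcal N_n$. Inequalities involving a generic constant $C$ hold with probability tending to one.

A square-integrable vector $\xi$ determined by one subject's design is identified with the stack of its $n$ copies. A function $g\in\mathcal G$ is identified with $g(U)$. Let $\mathcal S\xi$ be the projection of $\xi$ on $\mathcal G$ for the inner product $E(\xi^TD\zeta)$, and let $\mathcal S^0\xi$ be the projection for $E(\xi^T\zeta)$. Then $Tg=\mathcal SBg$. Finally, $\phi_\theta$ is the vector with entries $\phi_0(Z_{ij}^T\theta)$.

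**Lemma 1** *Uniformly over $\mathcal N_n$,*

$$
\begin{gathered}
\|S\|\le C,\qquad \|S\|_F\le Ch^{-1/2},\qquad \|S_\theta-S_{\theta'}\|\le C|\theta-\theta'|/h,\\
\|S_\theta-S_{\theta_0}\|_F\le C,\qquad \max_{s,s'}|(S_\theta-S_{\theta_0})_{ss'}|\le Cn^{-1}h^{-1/2}.
\end{gathered} \tag{9}
$$

*Moreover $Sg\simeq S^*g\simeq g$ for $g\in\mathcal G$, and $h^{-2}(S-I)\phi_\theta\simeq\kappa$. The same holds for $S^0$, with $D$ replaced by $I$.*

*Proof.* Label the observations by $s$, and put $x_{ss'}=(U_{s'}-U_s)/h$. At $\theta_0$,

$$
S_{ss'}=\frac{D_{s's'}K(x_{ss'})}{nh}\,(1,0)\,\Xi_s^{-1}\binom{1}{x_{ss'}},\qquad
\Xi_s=\sum_{s'}\frac{D_{s's'}K(x_{ss'})}{nh}\binom{1}{x_{ss'}}(1,\ x_{ss'}).
$$

Apply Bernstein's inequality over subjects, on a polynomially fine grid of centres. It shows that every interval of length $h$ contains at most $Cnh$ indices. It also shows that, uniformly in $s$,

$$
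\Xi_s=\int K(x)(1,x)^T(1,x)\,Q_1(U_s+hx)\,dx+o_p(1),
$$

where $Q_1$ vanishes outside the index interval. The effective range of integration contains $[0,1]$ or $[-1,0]$, so $\|\Xi_s^{-1}\|\le C$. Thus the entries of $S$ are at most $C/(nh)$ in absolute value, and they vanish unless $|U_s-U_{s'}|\le h$.

Now move each index by at most $\delta=O(h^{3/2})$. The functions $x^aK(x)$, $a=0,1,2$, are Lipschitz, so $\Xi_s$ changes by $O(\delta/h)$ and each entry of $S$ by $O\{\delta/(nh^2)\}$. Every row and column still has $O(nh)$ nonzero entries. The same comparison applies to two such perturbed configurations. Summing over rows and columns gives (9).

At distance more than $3h$ from the endpoints, $\Xi_s=Q_1(U_s)\operatorname{diag}(1,c_2)+o_p(1)$. There the row sums of $S^*$ tend uniformly to one, and $\sum_{s'}S_{ss'}x_{ss'}^2\to c_2$. The row sums of $S$ equal one everywhere. The remaining rows form a fraction $O(h)$ of all rows and have bounded absolute sums.

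This proves $Sg\simeq S^*g\simeq g$ for continuous $g$. The general case follows by approximation, since $E\|g\|_D^2=(g,g)$. The bias expansion follows from Taylor's theorem, because $S_\theta$ reproduces linear functions of $Z^T\theta$. ∎

Partition the index interval into equal bins of width of order $h^{3/2}$. Let $1_a$ be the indicator of bin $a$, and put $q_a=(1_a,1_a)$ and $\hat q_a=\|1_a\|_D^2$. Bernstein's inequality gives $\max_a|\hat q_a/q_a-1|=o_p(1)$.

Define $J:\mathcal G\to\mathbb R^N$ by sending $1_a/\sqrt{q_a}$ to $1_a(U)/\sqrt{\hat q_a}$, and the orthogonal complement of the step functions to zero. Then $H=JJ^*$ is the $D$-orthogonal projection on vectors that are constant within bins. Also, $J^*J$ is the projection of $\mathcal G$ on step functions, which tends strongly to $I$.

**Lemma 2** *We have $Jg\simeq g$ for $g\in\mathcal G$, and*

$$
S\simeq HSH,\qquad S^0\simeq HS^0,\qquad HBH\simeq JTJ^*, \tag{10}
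$$

$$
H\xi\simeq S\xi\simeq\mathcal S\xi,\qquad S^0\xi\simeq S^{0T}\xi\simeq\mathcal S^0\xi. \tag{11}
$$

*Proof.* Approximation by step functions gives $Jg\simeq Hg\simeq g$.

Round every index to its bin midpoint. By the proof of Lemma 1 this changes both smoothers by $o_p(1)$. The rounded smoothers satisfy the first two relations in (10) exactly.

For the third relation, $\langle1_a,B1_{a'}\rangle_D$ is an average over subjects with mean $(1_a,T1_{a'})$. A subject contributes to at most $\bar m^2$ pairs of bins, so the variances sum to $O(1/n)$. After division by $\sqrt{q_aq_{a'}}$, the squared Frobenius error is $O_p\{1/(nh^3)\}=o_p(1)$. Replacing $q_a$ by $\hat q_a$ has a vanishing effect in operator norm.

Next let $\zeta=\xi-\mathcal S\xi$. Each $\langle1_a,\zeta\rangle_D$ has mean zero, and the variances again sum to $O(1/n)$. Hence $\|H\zeta\|_D^2=O_p(n^{-1}h^{-3/2})$, and so $H\xi\simeq\mathcal S\xi$. Then $S\xi\simeq SH\xi\simeq\mathcal S\xi$ by Lemma 1, and likewise for $S^*$. Taking $D=I$ gives the statements for $S^0$. ∎

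For a compact operator $\mathcal K$ on $\mathcal G$, write $[\mathcal K]=J\mathcal KJ^*$. Approximating $\mathcal K$ by operators of finite rank and using Lemma 1 gives $S[\mathcal K]\simeq[\mathcal K]\simeq[\mathcal K]S$. Together with (10), this yields

$$
M[\mathcal K]\simeq S(HBH)[\mathcal K]\simeq[T\mathcal K],\qquad
M^2\simeq S(HBH)SB\simeq[T]B .
$$

Let $z$ range over a compact set disjoint from the spectrum of $T$. That spectrum contains zero, so $z$ is bounded away from zero. By the last two relations, multiplying the right side of

$$
(z-M)^{-1}\simeq z^{-1}I+z^{-2}M+z^{-2}[T(z-T)^{-1}]B \tag{12}
$$

on the left by $z-M$ gives $I+o_p(1)$. This is uniform in $z$, by norm continuity. Hence $z-M$ is invertible with a uniformly bounded inverse, and (12) holds. Since $\|M\|\le C$, all eigenvalues of $M$ lie within $o_p(1)$ of the spectrum of $T$.

Integrate (12) around a small circle about a nonzero eigenvalue $\lambda$ of $T$. The spectral projection of $M$ for that circle satisfies

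$$
\Pi_\lambda\simeq\lambda^{-1}\sum_v v\,\langle v,B\,\cdot\,\rangle_D, \tag{13}
$$

where $v$ runs over an orthonormal basis of the eigenspace. The right side asymptotically fixes each $v$, by the law of large numbers. A projection at distance less than one from an operator cannot have larger rank than that operator. The rank of $\Pi_\lambda$ therefore equals the multiplicity of $\lambda$.

It follows that the spectral radius tends to $\|T\|$, and that $I-M$ is invertible. Both (a) and (b) now follow from $g_r-LR=M^r(g_0-LR)$. ∎

## C Proofs of Theorems 2 and 3 on the working covariance

*Theorem 2.* Under the condition in (a),

$$
(g,(I+T)g)=E\{g(U)^T(2D-P)g(U)\}>0\qquad\text{for }g\ne0 .
$$

Compactness gives $\lambda_{\min}>-1$. For fixed $V$, (5) likewise gives $\lambda_{\min}\ge1-\Lambda(V)$.

For the reverse bound, choose smooth densities $\psi_1,\dots,\psi_m$ on $[0,1]$ with disjoint supports. Let the $U_j$ be independent with densities $f_j=(1-\varepsilon)\psi_j+\varepsilon$. Put $\chi_j=f_j/Q_1$. Then

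$$
T=\sum_{j,j'}(D-P)_{jj'}\,\chi_j\,(\chi_{j'},\cdot).
$$

The nonzero eigenvalues of $T$ are those of $G_\varepsilon(D-P)$, where $(G_\varepsilon)_{jj'}=\int f_jf_{j'}/Q_1$. Since $Q_1=\sum_jP_{jj}f_j$, dominated convergence gives $G_\varepsilon\to D^{-1}$ as $\varepsilon\to0$. The eigenvalues of $G_\varepsilon(D-P)$ thus tend to those of $I-D^{-1}P$. ∎

*Theorem 3(b).* It suffices to show that $P$ has nonpositive off-diagonal entries. Then $I-D^{-1}P$ is entrywise nonnegative and has real eigenvalues below one. By the Perron–Frobenius theorem its spectral radius is below one, so $\Lambda(V)<2$.

First suppose that the visits lie on a lattice and that $\mu$ is a probability measure on finitely many points of $(0,\infty)$. On the whole lattice, the covariance operator has symbol $f(\cos\vartheta)$, where

$$
f(x)=\sum_l\frac{a_l}{x_l-x},\qquad a_l>0,\quad x_l>1\text{ distinct}.
$$

This function increases between its poles and has one zero $y_l>1$ between each consecutive pair. These are all its zeros. Partial fractions give

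$$
\frac1{f(x)}=c-c'x-\sum_l\frac{a_l'}{y_l-x},\qquad c'>0,\quad a_l'>0 .
$$

Each $1/(y_l-\cos\vartheta)$ has positive Fourier coefficients. The inverse covariance operator $\mathcal P$ on the lattice therefore has nonpositive off-diagonal entries. It is bounded, and bounded below by a positive constant.

Label the visits by 1 and the other lattice points by 2. Then

$$
P=\mathcal P_{11}-\mathcal P_{12}\mathcal P_{22}^{-1}\mathcal P_{21}.
$$

With $s=\|\mathcal P\|$, the series $\mathcal P_{22}^{-1}=\sum_{r\ge0}s^{-r-1}(sI-\mathcal P_{22})^r$ converges and has nonnegative entries. This gives the required signs.

Every matrix in (b) is a limit of matrices of this kind. To see this, discretize $\mu$ and the visit times, and place the missing mass of $\mu$ at a point tending to infinity. Inversion is continuous at $V$, so the signs persist.

*Theorem 3(c).* Suppose that $1-\rho(2t)\le2\{1-\rho(t)\}$ for all small $t$. Then $1-\rho(2^{-r}t)\ge2^{-r}\{1-\rho(t)\}>0$ for all $r$, which contradicts $1-\rho(t)=o(t)$. So $1+\rho(2t)-2\rho(t)<0$ for some $t$, and part (a) applies to visits at $0,t,2t$.

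*Theorem 3(d).* The case $\rho=0$ is trivial. Otherwise write $|\rho|=x/(1+x^2)$ with $0<x<1$. After rescaling and sign changes, $V$ has diagonal entries $1+x^2$ and adjacent entries $-x$. With $\delta_l=1+x^2+\dots+x^{2l}$, the cofactor formula gives

$$
P_{jj'}=x^{j'-j}\,\delta_{j-1}\delta_{m-j'}/\delta_m,\qquad j\le j'.
$$

Thus $0<P_{jj'}/P_{jj}\le x^{|j-j'|}$ for all $j,j'$, and row sums give $\Lambda(V)<(1+x)/(1-x)$. The Rayleigh quotient $\mathbf 1^TP\mathbf 1/\operatorname{tr}P$ tends to this bound as $m\to\infty$. The bound equals 2 at $x=1/3$, which corresponds to $|\rho|=3/10$.

Finally, the Matérn correlation is exponential for $\nu=1/2$. For $\nu<1/2$ it is proportional to $\int_1^\infty e^{-x|t|}(x^2-1)^{-\nu-1/2}dx$. For $a\le1$, $\exp(-t^a)$ is the Laplace transform of a probability measure. These cases fall under (b). The cases $\nu>1/2$ and $a>1$ fall under (c). ∎

## D Proofs of Theorems 4 and 5 on the parameter iterates

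**Step 1: separating the unstable modes.** Let $\Pi$ be the sum of the projections (13) over the eigenvalues of $T$ below $-1$. It is real and has rank $k$. Let $M^{-r}$ denote the inverse of $M^r$ on its range. By (12) and Cauchy's formula, there is $\varrho<1$ such that

$$
\|M^r(I-\Pi)\|+\|M^{-r}\Pi\|\le C\varrho^r\qquad\text{for all }r\text{ and all }\Theta\in\mathcal N_n. \tag{14}
$$

By (13), the map $x\mapsto(\langle v_l,x\rangle_D)_{l\le k}$ is an isomorphism from the range of $\Pi$ to $\mathbb R^k$, with bounded norm and inverse. Also, $\langle v_l,\Pi g\rangle_D\simeq(v_l,g)$ for $g\in\mathcal G$.

Let $O$ be the $P$-orthogonal projection on the range of $\Pi$. Define

$$
F=(I-O)(I-L),\qquad \Psi_*=\|FR\|_P^2,\qquad z_r=M^r\Pi(S^0-L)R,
$$

$$
a(\Theta)=\big(\langle v_l,\Pi(S^0-L)R\rangle_D\big)_{l\le k}.
$$

The operators $L,\Pi,O,F$ are bounded. By (9) and the resolvent identity, they are Lipschitz in $\theta$ with constant $C/h$.

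Choose $C_0$ so that $\varrho^{r_n}\le n^{-2}$. Since $z_r$ lies in the range of $O$, (4) and (14) give

$$
\Psi_r^{1/2}=\big\{\Psi_*+\|z_r-O(I-L)R\|_P^2\big\}^{1/2}+O_p(\varrho^r), \tag{15}
$$

uniformly in $r$ and $\Theta$.

**Step 2: the terms without noise.** Taylor's theorem gives $R=\phi_\theta-W\Delta+e+O(|\Delta|^2)$.

By (11), $(I-M)g\simeq(I-T)g$ for $g\in\mathcal G$, and hence $(I-M)^{-1}g\simeq(I-T)^{-1}g$. Therefore $LW\simeq\mathcal LW$, where $\mathcal L=(I-T)^{-1}\mathcal S(I-B)$. For every $g\in\mathcal G$,

$$
E\{g(U)^TP(W-\mathcal LW)\}=(g,\mathcal S(I-B)W)-(g,(I-T)\mathcal LW)=0 ,
$$

so $W-\mathcal LW=\tilde W$. The identity $L-I=(I-M)^{-1}(S-I)$ and Lemma 1 give

$$
h^{-2}(L-I)\phi_\theta\simeq(I-T)^{-1}\kappa .
$$

The quantities in (7) now appear as inner products with $v_l$:

$$
\big(v_l,\kappa-(I-T)^{-1}\kappa\big)=b_l,\qquad (v_l,\mathcal S^0W-\mathcal LW)=E(\omega_l^TW).
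$$

Furthermore, $O$ is asymptotically the $P$-orthogonal projection on the span of the $v_l$. Hence $FW\simeq\tilde W$, and $h^{-2}F\phi_\theta\simeq f$ for a fixed $f\in\mathcal G$. The law of large numbers gives $\langle f,\tilde W\rangle_P\to0$.

**Step 3: the noise.** Let $h\asymp n^{-1/5}$. Condition on the design, and let $\Sigma$ be the block diagonal covariance of $e$. For a vector $x$ and a symmetric matrix $G$ determined by the design, and any $\ell\ge2$,

$$
\|\langle x,e\rangle\|_{L^\ell}\le C_\ell\,n^{-1/2}\|x\|,\qquad
\|\langle e,Ge\rangle-n^{-1}\operatorname{tr}(\Sigma G)\|_{L^\ell}\le C_\ell\,n^{-1}\|G\|_F. \tag{16}
$$

Both follow from Burkholder's inequality $\|\sum_i\zeta_i\|_{L^\ell}^2\le C_\ell\sum_i\|\zeta_i\|_{L^\ell}^2$ for martingale differences. For the quadratic form, take

$$
\zeta_i=e_i^TG_{ii}e_i-\operatorname{tr}(\Sigma_iG_{ii})+2e_i^T\sum_{i'<i}G_{ii'}e_{i'},
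$$

and apply the inequality once more to the inner sum.

Use (16) on a grid of mesh $n^{-2}$ in $\mathcal N_n$, with $\ell>40d$. A union bound and the Lipschitz bounds of Step 1 show that (16) holds uniformly in probability for the forms below, at the cost of a factor $n^{1/20}$. This has three consequences.

- The noise in $a(\Theta)$ and in $O(I-L)R$ is $O_p(n^{-9/20})=o_p(h^2)$.
- The cross term $\langle F(R-e),Fe\rangle_P$ is $o_p(h^2)(h^2+|\Delta|)$.
- Since $\|L\|_F\le Ch^{-1/2}$, we have $\|Le\|=O_p(h^2)$.

It remains to control $\|Fe\|_P^2$. Let $\partial$ denote the change from $\theta_0$ to $\theta$. Write $F=I-G$, where $G=L+O(I-L)$. By (9), the matrices $S,L,G$ have Frobenius norms at most $Ch^{-1/2}$. Their changes, and $\partial(F^TPF)$, have Frobenius norms at most $C$. We have

$$
\operatorname{tr}\{\Sigma\,\partial(F^TPF)\}=-2\operatorname{tr}(\Sigma P\,\partial G)+\operatorname{tr}\{\Sigma\,\partial(G^TPG)\}.
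$$

The last term is $O(h^{-1/2})$ by the Cauchy–Schwarz inequality. For the first, use $G=S(I-B)+SBL+O(I-L)$.

The summand $S(I-B)$ contributes $\operatorname{tr}\{(I-B)\Sigma P\,\partial S\}$. The first factor is block diagonal, so only $O(n)$ entries of $\partial S$ occur, and (9) bounds the trace by $Ch^{-1/2}$. The summand $SBL$ contributes $O(h^{-1/2})$, again by Cauchy–Schwarz. The last summand has rank at most $k$ and contributes $O(1)$.

Thus $\partial\|Fe\|_P^2=O_p(n^{-9/10})=o_p(h^4)$. Combining this with Step 2 gives, uniformly over $\mathcal N_n$,

$$
a(\Theta)=h^2b-A\Delta+o_p(h^2+|\Delta|), \tag{17}
$$

$$
\Psi_*(\Theta)=c_n+\Delta^T\Omega\Delta+o_p(h^4+|\Delta|^2), \tag{18}
$$

where $c_n=O_p(1)$ does not depend on $\Theta$.

**Step 4: parts (a) and (c).** If $k=0$, then $\Pi=O=0$ and $\Psi_*=\Psi_\infty$. By (15), $\Psi_r\to\Psi_\infty$ uniformly as $r\to\infty$, which gives the claim about limit points. Comparing $\hat\Theta_r$ with $\Delta=0$ in (15) and (18) gives $\hat\Delta_r=o_p(h^2)$, uniformly in $r\ge r_n$.

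Under the rank condition in (c), (17) gives $|a(\Theta)|\ge h^2/C$ throughout $\mathcal N_n$. By (14), $\|z_r\|\ge h^2\varrho^{-r}/C$, while $g_r-z_r$ stays bounded. This proves (c).

**Step 5: part (b).** We first find a parameter at which the second term inside the braces of (15) vanishes. The equation $z_r=O(I-L)R$ is equivalent to $a(\Theta)=a_r(\Theta)$, where

$$
a_r(\Theta)=\big(\langle v_l,M^{-r}O(I-L)R\rangle_D\big)_{l\le k}.
$$

The function $a_r$ is continuous, and it is $O_p(n^{-2})$ uniformly in $r\ge r_n$.

Fix $\varepsilon>0$ and a right inverse $A^+$ of $A$. Consider $\Delta=h^2(\Delta_*+A^+w)$ with $w\in\mathbb R^k$ and $|w|\le\varepsilon$. Since $A\Delta_*=b$, (17) shows that the continuous map

$$
w\mapsto w+h^{-2}\{a(\Theta)-a_r(\Theta)\}
$$

is uniformly $o_p(1)$. It therefore maps the ball into itself, and Brouwer's theorem provides a point with $a=a_r$.

Compare $\hat\Theta_r$ with this point, using (15) and (18). Uniformly in $r\ge r_n$,

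$$
\hat\Delta_r^T\Omega\hat\Delta_r+\|z_r-O(I-L)R\|_P^2\le h^4(\Delta_*^T\Omega\Delta_*+C\varepsilon)+o_p(h^4+|\hat\Delta_r|^2), \tag{19}
$$

where the left side is evaluated at $\hat\Theta_r$. Hence $\hat\Delta_r=O_p(h^2)$. By Steps 2 and 3, $\|z_r\|=O_p(h^2)$ and $\|LR-\phi_0(U)\|=O_p(h^2)$. This proves the statement about the fitted link.

By (14), $a(\hat\Theta_r)=O_p(n^{-2})$. Then (17) shows that $x=\hat\Delta_r/h^2$ satisfies $Ax=b+o_p(1)$. We also have the identity

$$
x^T\Omega x-\Delta_*^T\Omega\Delta_*=(x-\Delta_*)^T\Omega(x-\Delta_*)+2b^T(A\Omega^{-1}A^T)^{-1}(Ax-b).
$$

Together with (19), it gives $|x-\Delta_*|^2\le C\varepsilon+o_p(1)$. Since $\varepsilon$ is arbitrary, the expansion of $\hat\Delta_r$ follows.

Now let $q=1$. Then $a$ is affine in $\beta$, with derivative tending to $-A$, and $\Psi_*$ is quadratic, with Hessian tending to $2\Omega$. So $\Psi_*$ has a unique minimizer $\beta^\dagger$ on $\{a=0\}\cap\mathcal N_n$. By (17) and (18), it is interior to $\mathcal N_n$.

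Fix the sample and let $r\to\infty$. The affine functions $a_r$ tend to zero, so $a=a_r$ has solutions tending to $\beta^\dagger$. Therefore $\limsup_r\min\Psi_r\le\Psi_*(\beta^\dagger)$. By (14) and (15), every limit point of $\hat\beta_r$ satisfies $a=0$ and $\Psi_*\le\Psi_*(\beta^\dagger)$. Hence $\hat\beta_r\to\beta^\dagger$. Then (15) forces $z_r-O(I-L)R\to0$ along $\hat\beta_r$, so $g_r(\hat\beta_r)$ converges as well. ∎

**Proof of Theorem 5.** Steps 1 and 2 hold for all bandwidths in Assumption 3. They give $a(\beta)=a(\beta_0)-A_n(\beta-\beta_0)$ with $A_n\to A$ in probability. The $l$th coordinate of $a(\beta_0)$ is

$$
\big\langle D(S^0-L)^*\Pi^*v_l,\ e\big\rangle+O_p(h^2).
$$

Since $L=S(I-B)+SBL$, (10) gives $L\simeq HL$ and $S^0\simeq HS^0$. By (11) and (13), $H\Pi^*v_l\simeq\lambda_l^{-1}HBv_l\simeq v_l$. The weight vector is therefore $D(S^0-L)^*v_l+o_p(1)$. By (11),

$$
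DS^{0*}v_l=S^{0T}Dv_l\simeq Q_1v_l/Q_0,
$$

$$
L^*v_l\simeq(I-B)v_l+L^*HBv_l\simeq(I-B)v_l+\lambda_lL^*v_l .
$$

Hence the weight vector is $\omega_l+o_p(1)$ in norm. It depends only on the design, and $h^2=o(n^{-1/2})$, so

$$
a(\beta_0)=n^{-1}\sum_{i=1}^n(\omega^Te)_i+o_p(n^{-1/2}),
$$

where $(\omega^Te)_i$ is the value of $\omega^Te$ for subject $i$. By the central limit theorem, the unique zero $\beta^\dagger$ of $a$ has the stated limit law. In particular, it lies in $\mathcal N_n$ with probability tending to one.

Finally, $\Psi_r(\hat\beta_r)\le\Psi_r(\beta^\dagger)$, which is bounded in $r$. By (14) and (15), $a(\hat\beta_r)\to0$, so $\hat\beta_r\to\beta^\dagger$. ∎

## E Proof of Theorem 7 on the examples

Use the independent design of Appendix C, with $Z_{ij}=U_{ij}$ and $\varepsilon$ small. Then $T$ has exactly $k$ eigenvalues below $-1$ and none equal to $-1$. The eigenfunctions $v_l$ are combinations of the $\chi_j$, so they are smooth.

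We claim that $\omega_1,\dots,\omega_k$ are linearly independent. Suppose that $\sum_lc_l\omega_l=0$, and put $g=\sum_lc_lv_l/(1-\lambda_l)$. By (7), $Pg(U)=f(U)$ almost surely for some function $f$.

Since $V$ is not diagonal, $P_{jj'}\ne0$ for some $j\ne j'$. The $j$th coordinate of the last identity and independence show that $g(U_{j'})$ is constant. As $f_{j'}>0$, the function $g$ is constant.

If $g\ne0$, then $f$ is constant too, so $\mathbf 1$ is an eigenvector of $V$. A positive eigenvector of a nonnegative matrix belongs to its largest eigenvalue. Therefore $\mathbf 1^TP\mathbf 1\le\operatorname{tr}P$, which means $(g,Tg)\ge0$. This is impossible for a nonzero combination of the $v_l$. Hence $g=0$, and the claim follows.

Let $\xi$ be an $m\times k$ matrix of independent symmetric signs, independent of $U$. Put $X=\eta\,\omega+\xi$ with $\eta>0$, and take the errors independent of $(U,\xi)$. Then

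$$
A=\eta\,E(\omega^T\omega)\ \text{is invertible},\qquad \Omega\ge(\operatorname{tr}P)\,I .
$$

Choosing $\phi_0''=v_1$ gives $b\ne0$, which proves (a).

The variance in Theorem 5 is $\eta^{-2}$ times a fixed positive definite matrix. Letting $\eta\downarrow0$ proves (b).

For (c), keep the first $p$ columns of $X$, so that $A$ has rank $p<k$. As $\phi_0''$ ranges over the span of the $v_l$, the vector $b$ ranges over $\mathbb R^k$. It can therefore be chosen outside the column space of $A$. ∎
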